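# The Minimax Bayesian Regret in Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a Bayesian game learns how to act while privately revising a belief about the payoffs and the other players' types. Zhang, Imani and Lan measure such learning by Bayesian regret, and bound it by $O(\sqrt T)$ over $T$ rounds for their algorithm Bayesian-CFR. Constant regret has since been obtained in fixed games, but a changing belief changes the game. We determine the minimax Bayesian regret in self-play up to universal constants. Suppose there are $n$ players, each with at most $K$ private types and $e^L$ pure strategies. The rate is
$$L\sqrt{nK\log\bigl(1+T/(nLK^2)\bigr)}\ \text{ for }T\ge nLK^2,\qquad (nT)^{1/4}L^{3/4}\ \text{ for }nL\le T\le nLK^2 .$$
First, we attain this rate for arbitrary beliefs with an uncoupled algorithm whose update takes linear time on the game tree. Second, we prove a matching lower bound, which holds even for randomized players who know the game and see the entire past. Constant Bayesian regret is therefore impossible in the worst case, already with two players and two actions. Finally, we show that the algorithm adapts to the beliefs. For exact posteriors its expected regret is bounded independently of $T$ and grows only logarithmically with the number of types.

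## 1 Introduction

Bayesian games [2] describe players who are uncertain about the payoffs and about one another. When such a game is repeated, each player collects evidence and updates a belief. The objective that the player optimizes thus changes from round to round, in a way that the others cannot see when they act.

Counterfactual regret minimization (CFR) [3] is the standard way to learn in extensive-form games. Zhang, Imani and Lan [1] weight its regrets by the current posterior. Their main guarantee [1, Theorem 3.7] bounds the cumulative Bayesian regret by $|\mathcal I_i|\sqrt{|A_i|T}$ for payoffs in $[0,1]$, where player $i$ has information sets $\mathcal I_i$ with at most $|A_i|$ actions each. In a fixed game, self-play is now known to allow regret $O(\sqrt n\,L)$ at every horizon [11, 12], where $L\le\max\{1,\max_i|\mathcal I_i|\log|A_i|\}$. Those theorems cover beliefs that never change.

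In this paper we find the exact order of the Bayesian regret for all $n,K,L,T$ (Theorems 3.4 and 3.5). In the setting of [1], which is $K=1$, the $\sqrt T$ bound is replaced by
$$\Theta\Bigl(L\sqrt{n\log\bigl(1+T/(nL)\bigr)}\Bigr)\qquad(T\ge L).$$
If every private type needs its own guarantee, the cost at long horizons is a factor $\sqrt K$. The best rate that does not depend on the number of types is exactly $T^{1/4}$.

We then refine the upper bound (Theorem 4.1). The number of types is replaced by an effective number of types visited by the beliefs, and the horizon by the quadratic variation of the beliefs. This one bound gives $O(\sqrt n\,L)$ for fixed beliefs, the minimax rate for arbitrary beliefs at long horizons, and a horizon-free expected regret for exact posteriors (Corollary 4.2).

## 2 Background

Logarithms are natural, and $C,c>0$ denote universal constants whose values may change.

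### 2.1 Extensive-Form Bayesian Games

Fix a finite game tree with perfect recall and $n\ge2$ players. Let $S_i$ be the set of reduced pure strategies of player $i$, and let $L\ge1$ satisfy $\log|S_i|\le L$ for all $i$. A state $\theta$ in a finite set $\Theta$ determines the chance probabilities, the payoffs $u_{i,\theta}\in[0,1]$, and a private type $k_i(\theta)$ for each player. Each player has at most $K$ types.

An *agent* is a pair $a=(i,k)$ of a player and one of its types. In round $t$, agent $a$ privately receives a belief $p_a^t$ on $\Theta_a=\{\theta:k_i(\theta)=k\}$. All agents then simultaneously choose mixed strategies $x_a^t\in\Delta(S_i)$. For a belief $p$ and a profile $x$, define the payoff vector
$$U_a(p,x)(s)=\sum_\theta p(\theta)\,u_{i,\theta}\bigl(s,(x_{(j,k_j(\theta))})_{j\ne i}\bigr),\qquad s\in S_i .$$
After the round, an agent can evaluate its own payoffs against $x^t$ in each state, as in [1]. With $g_a^t=U_a(p_a^t,x^t)$, its **Bayesian regret** is
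$$\mathrm{Reg}_a^T=\max_{s\in S_i}\sum_{t=1}^T\bigl(g_a^t(s)-\langle x_a^t,g_a^t\rangle\bigr).$$

For $K=1$ and $p^t=Pr(\cdot\mid O^t_\chi)$ this is $T$ times the quantity $R^T_{i,\Theta}$ of [1]. As in the update rule of [1], a strategy depends on $\theta$ only through the player's information. Private cards can be chance moves in the tree, so $K=1$ does not exclude them. The case $K>1$ lets each type have its own belief and its own regret.

The normalization of payoffs loses nothing. Suppose $u_{i,\theta}$ has range $\Delta_{i,\theta}$ and $\sum_\theta p_a^t(\theta)\Delta_{i,\theta}\le\Delta$ for all $a,t$. Normalize each state's payoffs, multiply its probability by $\Delta_{i,\theta}/\Delta$, and put the remaining mass on added states with zero payoffs. Theorem 3.4 then holds with a factor $\Delta$.

### 2.2 Regret Minimization in Games

Optimistic algorithms add a prediction of the next payoff vector to the cumulative payoffs [4]. In fixed general-sum games they reduced the individual regret to $T^{1/4}$ [5], to $\log^4T$ [6], and to $\log T$ [7, 8]. The horizon was removed in [9, 10]. The best bound is $O(\sqrt n\,L)$, due to Soleymani and Piliouras [11]. Ha and Luo [12] match it with an algorithm that runs efficiently on trees by kernelization [16].

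For time-varying games, the individual regret bounds of [13, 14] grow polynomially with the variation of the payoffs. Their players do not know their own current payoff function, whereas a Bayesian player does know its own belief. The closest model is that of Capitaine et al. [15], where players predict a state from a finite set. They obtain a $T^{1/4}$ bound for a different benchmark, in which the comparator may depend on that state.

## 3 Two-Rate Bayesian Hedge

We first introduce two measures of how much a belief moves. We then give the algorithm, its regret bound, and the matching lower bound. The proofs and the implementation on trees are in the appendix.

### 3.1 Update Posterior: How Far Beliefs Move

For an agent $a$ of player $i$ and an agent $a'=(j,k)$ with $j\ne i$, let
$$\omega^t_{aa'}=p_a^t\{\theta:k_j(\theta)=k\}$$
be the probability with which $a$ expects to meet $a'$. Define
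$$\Lambda_a=\frac1{n-1}\sum_{a'}\max_{t\le T}\omega^t_{aa'},\qquad Q_a=\sum_{t=2}^T\mathrm{TV}(p_a^t,p_a^{t-1})^2,$$
where TV is total variation distance. Put $\Lambda_*=\max_a\Lambda_a$ and $Q_*=\max_aQ_a$. The quantity $\Lambda_a\in[1,K]$ is an average of Shtarkov sums and counts the types that $a$ ever takes seriously. The quantity $Q_a\in[0,T]$ is the quadratic variation of its belief. Fixed beliefs have $\Lambda_a=1$ and $Q_a=0$.

Our upper-bound theorems allow arbitrary beliefs, including the kernel estimates of [1]. The following assumption is used only for Lemma 3.2 and Section 4.2.

**Assumption 3.1.** On a common probability space, each sequence $(p_a^t)_{t\ge1}$ is a martingale for some filtration, which may depend on $a$.

For example, this holds when $K=1$, the state is drawn from a prior, and each player applies Bayes' rule to its own observations.

**Lemma 3.2.** *Under Assumption 3.1, even for $T=\infty$,*
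$$\mathbb E\Lambda_a\le\log(eK),\qquad \mathbb E\Lambda_*\le2\log(eK)\log(2nK),\qquad \mathbb EQ_*\le2\log(e|\Theta|)\log(2nK).$$

### 3.2 Bayesian Regret Minimization

We describe one agent and drop its index. Let $\mathrm{sm}(F)$ be the distribution proportional to $e^{F(s)}$, and let $G^t=\sum_{\tau\le t}g^\tau$. The agent predicts its payoffs by evaluating the *previous* strategies under its *current* belief:
$$m^1=0,\qquad m^t=U(p^t,x^{t-1})\quad(t\ge2).$$

The algorithm has one parameter $\nu\ge1$. It keeps a learning rate $\lambda_t$ and an additional optimism rate $\beta_t$, starting from $\lambda_1=\beta_1=\eta:=1/(32\sqrt\nu)$. In round $t$ the agent plays
$$x^t=\mathrm{sm}\bigl(\lambda_tG^{t-1}+8(\lambda_t+\beta_t)m^t\bigr).\tag{1}$$
With $y^t=\mathrm{sm}(\lambda_tG^{t-1})$, put
$$e_t=\|g^t-m^t\|_\infty,\qquad z_t=\mathrm{Var}_{y^t}(g^t)+e_t^2,\qquad d_{t+1}=e_t^2+\|m^{t+1}-g^t\|_\infty^2 .$$
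Once the next belief arrives, the rates become
$$\frac1{\lambda_{t+1}}=\frac1{\lambda_t}+\frac{(\lambda_t+\beta_t)z_t}{L},\qquad \frac1{\beta_{t+1}^2}=\frac1{\beta_t^2}+\frac{d_{t+1}}L.\tag{2}$$

Optimism earns a surplus proportional to the variance of the payoffs [6], and the first update spends this surplus on slowing down. Slowing a successful player is the idea of cautious optimism [8, 12], and variance-based rates go back to [17]. From [11] we take the use of Hellinger distance and of an optimistic correction that can exceed the effective learning rate. In our setting the correction must also decay when the belief moves, because the agent would otherwise pass the fluctuations of its belief on to its opponents. The second update does this.

Let $H(x,x')=\|\sqrt x-\sqrt{x'}\|_2$, and write $h_t=H(x^t,x^{t-1})^2$ and $V=\sum_{t\le T}e_t^2$.

**Lemma 3.3.** *Whatever the other agents do, an agent following (1)–(2) satisfies*
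$$\mathrm{Reg}^T\le32L\sqrt\nu+20\sqrt{LV},\tag{3}$$
$$\sum_{t=2}^T\omega_th_t\le CL\log\Bigl(1+\frac{\sum_{t=2}^T\omega_t}{\nu L}\Bigr)\quad\text{for all }\omega_2,\dots,\omega_T\in[0,1],\tag{4}$$
$$\sum_{t=2}^Th_t\le CL\log\Bigl(2+\frac{V+Q}{\nu L}\Bigr).\tag{5}$$

Since $V\le T$, inequality (3) protects the agent against arbitrary opponents. Inequality (4) says that the agent's squared movement on any set of rounds is logarithmic in the size of that set. This gives the sharp dependence on $K$, because an opponent has to divide its attention among the types.

Define
$$\Psi(n,K,L,T)=\begin{cases}T,&T\le L,\\[2pt] \sqrt{LT},&L<T\le nL,\\[2pt] (nT)^{1/4}L^{3/4},&nL<T\le nLK^2,\\[2pt] L\sqrt{nK\log\bigl(1+T/(nLK^2)\bigr)},&T>nLK^2.\end{cases}$$

**Theorem 3.4 (upper bound).** *If all agents follow (1)–(2) with the same $\nu$, then for all belief sequences, all agents $a$ and all $T$,*
$$\mathrm{Reg}_a^T\le CL\sqrt{\nu+nK\log\Bigl(1+\frac T{\nu KL}\Bigr)}.\tag{6}$$
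*Moreover, $\mathrm{Reg}_a^T\le C\,\Psi(n,K,L,T)$ if we take $\nu=1$ for $T\le nL$ and $\nu=\min\{nK,\sqrt{nT/L}\}$ otherwise.*

The lower bound allows much stronger learners. A *learning rule* draws each agent's mixed strategy from a law that may depend on the game, on $T$, on all past beliefs and strategies of all agents, and on that agent's own current belief. The draws of different agents are conditionally independent. An *environment* chooses each round's beliefs, possibly at random, on the basis of the past.

**Theorem 3.5 (lower bound).** *For all $n\ge2$, $K\ge1$ and $L\ge1$ there is a finite Bayesian game with these parameters such that, for every $T$ and every learning rule, some environment and some agent $a$ satisfy*
$$\mathbb E\,\mathrm{Reg}_a^T\ge c\,\Psi(n,K,L,T).$$

Thus $\Psi$ is the minimax Bayesian regret. For a deterministic rule, averaging over the environment's coins gives one fixed bad belief sequence.

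The reason for the bound is easiest to see with two actions. An agent whose belief fluctuates must react to it by about $1/\sqrt t$ in round $t$ to keep up with the best action in hindsight. Its opponent cannot foresee these reactions and faces noise of total variance $\sum_t1/t\approx\log T$. Each fresh type produces this noise again.

## 4 Extending the Bound to Structured Beliefs

### 4.1 Adaptation to the Belief Path

The next bound has no explicit dependence on $K$ or $T$, and the algorithm needs to know only $n$ and $L$.

**Theorem 4.1.** *If all agents follow (1)–(2) with $\nu=n$, then for all belief sequences, all $a$ and all $T$,*
$$\mathrm{Reg}_a^T\le CL\sqrt{n\,\Lambda_a\log\Bigl(1+\Lambda_*+\frac{Q_*}{nL}\Bigr)}.$$

For fixed beliefs this is $O(\sqrt n\,L)$ for every type, the rate of [11, 12]. For arbitrary beliefs, substituting $\Lambda_*\le K$ and $Q_*\le T$ gives $O(\Psi)$ whenever $T\ge nLK^3$. A single run is therefore minimax optimal at all of these horizons.

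### 4.2 Exact Posteriors

**Corollary 4.2.** *Under Assumption 3.1, with $\nu=n$,*
$$\mathbb E\sup_T\mathrm{Reg}_a^T\le CL\sqrt{n\,\log(eK)\,\log\log(8n|\Theta|)}.$$

Recall that a distribution over pure profiles is an $\varepsilon$-coarse correlated equilibrium if no player gains more than $\varepsilon$ by switching to a fixed strategy.

**Corollary 4.3.** *Let $K=1$ and $\nu=n$, and draw $\theta^*$ from a prior. Before each round, player $i$ receives one observation with law $P_{i,\theta^*}$, independently across rounds given $\theta^*$. Let $p_i^t$ be the posterior given these observations. Suppose that $\int\sqrt{dP_{i,\theta}\,dP_{i,\theta'}}\le\varrho<1$ for all $i$ and $\theta\ne\theta'$. Then $\frac1T\sum_t\bigotimes_ix_i^t$ is an $\varepsilon$-coarse correlated equilibrium of the true game $\theta^*$, where*
$$\mathbb E\,\varepsilon\le\frac CT\Bigl(L\sqrt{n\log\log(8n|\Theta|)}+\frac{\log(en|\Theta|)}{1-\varrho}\Bigr).$$

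In a two-player constant-sum game, the average strategies then form a $2\varepsilon$-Nash equilibrium.

## 5 Conclusion

We determined the minimax Bayesian regret in the number of players, types, strategies and rounds. Privately changing beliefs rule out the constant regret available in fixed games, but their cost in the horizon is only $\sqrt{\log T}$. For exact posteriors that cost disappears in expectation. We have not shown that the logarithmic factors in Corollary 4.2 are necessary. Our results use exact payoff evaluations and do not cover the sampled neural variant in [1].

## A Proof of Lemma 3.2

We use the classical energy inequality (see [18]) and include its proof.

**Lemma A.1.** *Let $0=A_0\le A_1\le\cdots$ be adapted to $(\mathcal F_t)$, with $\mathbb E[A_\infty-A_{t-1}\mid\mathcal F_t]\le v$ for all $t\ge1$. Then $\mathbb Ee^{A_\infty/(2v)}\le2$.*

*Proof.* Put $B_t=A_\infty-A_{t-1}$. For an integer $r\ge1$,
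$$B_t^r=\sum_{\tau\ge t}(B_\tau^r-B_{\tau+1}^r)\le r\sum_{\tau\ge t}(A_\tau-A_{\tau-1})B_\tau^{r-1}.$$
Condition the $\tau$-th term on $\mathcal F_\tau$ and use induction on $r$ to get $\mathbb E[B_t^r\mid\mathcal F_t]\le r!\,v^r$. Now sum the exponential series. ∎

*Proof of Lemma 3.2.* Fix an agent and its filtration. Each $\omega^t=\omega^t_{aa'}$ is a martingale in $[0,1]$. Doob's maximal inequality gives
$$\mathbb E\Bigl[\sup_{\tau\ge t}\omega^\tau\Bigm|\mathcal F_t\Bigr]\le\int_0^1\min\{1,\omega^t/y\}\,dy=\omega^t\log(e/\omega^t).$$
Summed over the types of one opponent, the right side is at most $\log(eK)$. Hence $\Lambda_a$, as a process indexed by the horizon, satisfies the hypothesis of Lemma A.1 with $v=\log(eK)$. The case $t=1$ gives $\mathbb E\Lambda_a\le\log(eK)$.

By Pinsker's inequality and the martingale property,
$$2\,\mathbb E[\mathrm{TV}(p^\tau,p^{\tau-1})^2\mid\mathcal F_{\tau-1}]\le\mathbb E[\mathrm{KL}(p^\tau\|p^{\tau-1})\mid\mathcal F_{\tau-1}]=\mathrm{Ent}(p^{\tau-1})-\mathbb E[\mathrm{Ent}(p^\tau)\mid\mathcal F_{\tau-1}],$$
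where Ent is Shannon entropy. Sum over $\tau>t$, and bound the increment of $Q_a$ at time $t$ by one. This shows that $Q_a$ satisfies the hypothesis with $v=\log(e|\Theta|)$.

Finally, if at most $nK$ variables satisfy $\mathbb Ee^{Z_a/(2v)}\le2$, Jensen's inequality gives $\mathbb E\max_aZ_a\le2v\log(2nK)$. ∎

## B Proof of Lemma 3.3

Write sd for standard deviation.

**Lemma B.1.** *Let $F,f\in\mathbb R^S$, where $\log|S|\le L$.*

1. *If all entries of $f$ lie in $[0,1/2]$, the variances of any vector under $\mathrm{sm}(F)$ and $\mathrm{sm}(F+f)$ differ by a factor of at most $2$.*
2. *$H(\mathrm{sm}(F),\mathrm{sm}(F+f))\le\frac12\int_0^1\mathrm{sd}_{\mathrm{sm}(F+\tau f)}(f)\,d\tau$.*
3. *For $0<\rho\le1$, $H(\mathrm{sm}(F),\mathrm{sm}(\rho F))\le\frac32L\log(1/\rho)$.*

*Proof.* For part 1, the ratio of the two distributions lies in $[e^{-1/2},e^{1/2}]$, and $\mathrm{Var}(g)=\min_v\mathbb E(g-v)^2$.

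For part 2, the curve $\tau\mapsto\sqrt{\mathrm{sm}(F+\tau f)}$ has Euclidean speed $\frac12\mathrm{sd}_{\mathrm{sm}(F+\tau f)}(f)$.

For part 3, let $s\sim x$ for a positive distribution $x$. The variable $Y=-\log x(s)\ge0$ satisfies $\Pr(Y>L+v)\le e^{-v}$ for $v\ge0$. Hence $\mathrm{sd}(Y)\le\|Y\|_2\le L+\sqrt2\le3L$. Taking $x=\mathrm{sm}(\tau F)$ gives $\mathrm{sd}_x(F)\le3L/\tau$. Integrate the speed over $\tau\in[\rho,1]$. ∎

**The rates.** Put $w_t=\mathrm{Var}_{y^t}(g^t)$, $\gamma_t=8(\lambda_t+\beta_t)$, $V_t=\sum_{\tau\le t}e_\tau^2$ and $A=L/\eta^2=1024\nu L$. Both rates are nonincreasing, so $\gamma_t\le1/2$. Also $z_t,d_t\le2$ and $\lambda_{t+1}\ge\lambda_t/2$. Squaring the first update in (2) gives $\lambda_{t+1}^{-2}\ge\lambda_t^{-2}+z_t/L$. Therefore
$$\lambda_t^2\le\frac L{A+\sum_{\tau<t}z_\tau}\le\frac{2L}{A+\sum_{\tau\le t}z_\tau},\qquad\beta_t^2=\frac L{A+\sum_{\tau=2}^td_\tau}.\tag{7}$$
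In particular $\lambda_t^2$ and $\beta_t^2$ are at most $L/(A+V_{t-1})\le L/V_t$.

**Proof of (3).** Let $\Phi(\lambda,G)=\lambda^{-1}\log\bigl(|S|^{-1}\sum_se^{\lambda G(s)}\bigr)$. It is nondecreasing in $\lambda$ by the power mean inequality. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$\Phi(\lambda_{t+1},G^t)\le\Phi(\lambda_t,G^t)\le\Phi(\lambda_t,G^{t-1})+\langle y^t,g^t\rangle+\lambda_tw_t .$$
We have $\max_sG^T(s)\le\Phi(\lambda_{T+1},G^T)+L/\lambda_{T+1}$, and (2) gives $L/\lambda_{T+1}=L/\eta+\sum_t\gamma_tz_t/8$. Since $\lambda_t\le\gamma_t/8$,
$$\max_sG^T(s)-\sum_t\langle y^t,g^t\rangle\le\frac L\eta+\sum_t\gamma_t\Bigl(\frac{w_t}4+\frac{e_t^2}8\Bigr).\tag{8}$$

Under any distribution, $2\,\mathrm{Cov}(g,m)\ge\mathrm{Var}(g)-\mathrm{Var}(g-m)$. Together with Lemma B.1(1), this gives
$$\langle x^t-y^t,g^t\rangle=\int_0^{\gamma_t}\mathrm{Cov}_{\mathrm{sm}(\lambda_tG^{t-1}+\tau m^t)}(g^t,m^t)\,d\tau\ge\gamma_t\Bigl(\frac{w_t}4-\frac{e_t^2}2\Bigr).$$
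Subtracting from (8) cancels the variances. Omitting terms with $V_t=0$, we obtain
$$\mathrm{Reg}^T\le\frac L\eta+\frac58\sum_t\gamma_te_t^2\le\frac L\eta+10\sqrt L\sum_t\frac{e_t^2}{\sqrt{V_t}}\le32L\sqrt\nu+20\sqrt{LV}.$$

**Movement in one round.** We claim that
$$h_{t+1}\le C\bigl(\lambda_t^2z_t+\lambda_{t+1}^2z_{t+1}+\beta_{t+1}^2d_{t+1}\bigr).\tag{9}$$
Let $\rho=\lambda_{t+1}/\lambda_t$. By (2),
$$L(1-\rho)\le L\log(1/\rho)\le\lambda_t(\lambda_t+\beta_t)z_t\le\lambda_t\sqrt{z_t}.\tag{10}$$
We join $x^t=\mathrm{sm}(F_0)$ to $x^{t+1}=\mathrm{sm}(F_4)$ through the scores
$$F_0=\lambda_tG^{t-1}+\gamma_tm^t,\qquad F_1=\lambda_tG^t+8\beta_tm^t,\qquad F_2=\rho F_1,$$
$$F_3=\lambda_{t+1}G^t+8\beta_{t+1}m^{t+1},\qquad F_4=F_3+8\lambda_{t+1}m^{t+1},$$
and bound the Hellinger distance of each step with Lemma B.1.

- *From $F_0$ to $F_1$.* Every score on this segment exceeds $\lambda_tG^{t-1}$ by a vector with entries in $[0,1/2]$. The direction is $\lambda_t(8(g^t-m^t)-7g^t)$, whose standard deviation is thus at most $\lambda_t(8e_t+7\sqrt{2w_t})$. The distance is at most $C\lambda_t\sqrt{z_t}$.
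- *From $F_1$ to $F_2$.* By Lemma B.1(3) and (10), the distance is at most $\frac32\lambda_t\sqrt{z_t}$.
- *From $F_2$ to $F_3$.* We have
$$\tfrac18\|F_3-F_2\|_\infty\le(1-\rho)\beta_t+(\beta_t-\beta_{t+1})+\beta_{t+1}\|m^{t+1}-m^t\|_\infty .$$
Here $\beta_t-\beta_{t+1}\le\beta_t\beta_{t+1}\sqrt{d_{t+1}/L}$ by (2), and $\|m^{t+1}-m^t\|_\infty\le\sqrt{2d_{t+1}}$. With (10), the distance is at most $C(\lambda_t\sqrt{z_t}+\beta_{t+1}\sqrt{d_{t+1}})$.
- *From $F_3$ to $F_4$.* Compare with $y^{t+1}$ as in the first step. The direction has standard deviation at most $8\lambda_{t+1}(e_{t+1}+\sqrt{2w_{t+1}})$, so the distance is at most $C\lambda_{t+1}\sqrt{z_{t+1}}$.

The triangle inequality proves (9).

**Proof of (4).** For $b_t\ge0$ and $\omega_t\in[0,1]$,
$$\sum_t\frac{\omega_tb_t}{A+\sum_{\tau\le t}b_\tau}\le\sum_t\frac{\omega_tb_t}{A+\sum_{\tau\le t}\omega_\tau b_\tau}\le\log\Bigl(1+\frac{\sum_t\omega_tb_t}A\Bigr).\tag{11}$$
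Apply (7) and (11) to each of the three terms in (9), shifting the weights by one index for the first term. Since $z_t,d_t\le2$, this proves (4).

**Proof of (5).** We have $\|m^t-g^{t-1}\|_\infty\le\mathrm{TV}(p^t,p^{t-1})$, so $D:=\sum_{t=2}^Td_t\le V+Q$. By (7) and (11),
$$\sum_{t=2}^T\beta_t^2d_t\le L\log(1+D/A).$$
For $t\le T$, the first update in (2) gives
$$\lambda_t-\lambda_{t+1}=\frac{\lambda_t\lambda_{t+1}(\lambda_t+\beta_t)z_t}L\ge\frac{\lambda_t^2z_t(\lambda_t+\beta_T)}{2L}.$$
Consequently
$$\sum_{t\le T}\lambda_t^2z_t\le2L\sum_{t\le T}\log\frac{\lambda_t+\beta_T}{\lambda_{t+1}+\beta_T}\le2L\log\Bigl(1+\frac\eta{\beta_T}\Bigr)=2L\log\bigl(1+\sqrt{1+D/A}\bigr).$$
Summing (9) proves (5). ∎

## C Proofs of Theorems 3.4 and 4.1 and the Corollaries

Total variation is at most $H$, and $H^2$ is subadditive over product distributions. For $t\ge2$, the vectors $g_a^t$ and $m_a^t$ use the same belief. Jensen's inequality therefore gives
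$$e_{a,t}^2\le\sum_\theta p_a^t(\theta)\sum_{j\ne i}h_{(j,k_j(\theta)),t}=\sum_{a'}\omega^t_{aa'}\,h_{a',t}.\tag{12}$$
Also $e_{a,1}\le1$. Write $V_a=\sum_{t\le T}e_{a,t}^2$.

**Proof of Theorem 3.4.** Sum (12) over $t$, and apply (4) to each agent $a'$ with weights $\omega^t_{aa'}$. For each opponent, the totals $\sum_t\omega^t_{aa'}$ add up to at most $T$ over its at most $K$ types. By concavity of the logarithm,
$$V_a\le1+CnKL\log\Bigl(1+\frac T{\nu KL}\Bigr).$$
Now (3) gives (6). It remains to check the four ranges.

- For $T\le L$, use $\mathrm{Reg}_a^T\le T$.
- For $L<T\le nL$, use (3) with $\nu=1$ and $V_a\le T$.
- For $nL<T\le nLK^2$, we have $\nu=\sqrt{nT/L}$. The second term under the root in (6) is at most $nT/(\nu L)=\nu$, so the regret is at most $CL\sqrt\nu=C\Psi$.
- For $T>nLK^2$, we have $\nu=nK$. The logarithm in (6) is at least $\log2$, so (6) is at most $C\Psi$. ∎

**Proof of Theorem 4.1.** Put $q=Q_*/(nL)$ and $Y=2+q+\max_aV_a/(nL)$. In (12), bound each weight by its maximum over time, and apply (5). This gives
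$$V_a\le1+CnL\Lambda_a\log Y.\tag{13}$$
Taking the maximum over $a$ and using $\log Y\le\sqrt Y$, we get $Y\le3+q+C\Lambda_*\sqrt Y$. Hence $Y\le6+2q+C^2\Lambda_*^2$. Since $\Lambda_*\ge1$, it follows that $\log Y\le C\log(1+\Lambda_*+q)$. Substitute this into (13), and then into (3). ∎

**Proof of Corollary 4.2.** We may assume $K\le|\Theta|$. The bound in Theorem 4.1 is nondecreasing in $T$, so we evaluate it at $T=\infty$. The Cauchy–Schwarz and Jensen inequalities bound its expectation by
$$CL\sqrt{n\,\mathbb E\Lambda_a\cdot\log(1+\mathbb E\Lambda_*+\mathbb EQ_*)}.$$
Apply Lemma 3.2. ∎

**Proof of Corollary 4.3.** Replacing $p_i^t$ by the point mass at $\theta^*$ changes each payoff by at most $1-p_i^t(\theta^*)$. Since $\Lambda_*=1$, Theorem 4.1 lets us take
$$T\varepsilon=CL\sqrt{n\log(2+Q_*)}+2\sum_t\max_i\bigl(1-p_i^t(\theta^*)\bigr).$$
Lemma 3.2 and Jensen's inequality bound the expectation of the first term.

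Let $\pi$ be the prior. Let $v_\theta$ be $\pi(\theta)$ times the density of player $i$'s first $t$ observations under $\theta$. Then
$$\mathbb E[1-p_i^t(\theta^*)]=\sum_{\theta\ne\theta'}\int\frac{v_\theta v_{\theta'}}{\sum_{\theta''}v_{\theta''}}\le\sum_{\theta\ne\theta'}\int\sqrt{v_\theta v_{\theta'}}\le|\Theta|\varrho^t.$$
So the sum over $t$ has expectation at most $\sum_{t\ge1}\min\{1,n|\Theta|\varrho^t\}\le\log(en|\Theta|)/(1-\varrho)$. ∎

## D Proof of Theorem 3.5

### D.1 Two lemmas

Both proofs use complex products of the kind familiar from martingale central limit theorems [19]. We write $\mathrm i=\sqrt{-1}$.

**Lemma D.1.** *Let $Y_1,\dots,Y_T$ be adapted, each conditionally symmetric given the past, with $\sum_tY_t^2\le\sigma^2$ almost surely. Then*
$$\mathbb E\Bigl|\sum_tY_t\Bigr|\ge\frac1{6\sigma}\,\mathbb E\sum_tY_t^2 .$$

*Proof.* Put $M=\sum_tY_t$ and $\Pi=\prod_t\sec(Y_t/\sigma)$. By conditional symmetry, the product $\prod_t(1+\mathrm i\tan(Y_t/\sigma))=\Pi e^{\mathrm iM/\sigma}$ has mean one. For $|v|\le1$ we have $1+v^2/2\le\sec v\le e^{v^2}$. Hence
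$$\frac{\mathbb E\sum_tY_t^2}{2\sigma^2}\le\mathbb E[\Pi-1]=\mathbb E\bigl[\Pi\,(1-\cos(M/\sigma))\bigr]\le\frac{e\,\mathbb E|M|}\sigma .$$
Since $2e<6$, the claim follows. ∎

The next lemma is a version, with an explicit centered test, of Kontorovich's lower bound on the total variation between product measures [20].

**Lemma D.2.** *Let $P^\pm$ be product distributions on $\{\pm1\}^J$ with coordinate means $\mu_j\pm\delta_j$, and suppose $D=\sum_j\delta_j^2\le2$. Then there are a multilinear $f:\{\pm1\}^J\to[-1,1]$ and $\epsilon\ge\sqrt D/8$ such that $\mathbb E_{P^\pm}f=\pm\epsilon$.*

*Proof.* If $D=0$, take $f=0$. Otherwise let
$$f(s)=\frac12\,\mathrm{Im}\prod_j\Bigl(1+\mathrm i\,\frac{\delta_j(s_j-\mu_j)}{2\sqrt D}\Bigr).$$
The product has modulus at most $\prod_j(1+\delta_j^2/D)^{1/2}\le\sqrt e$, so $|f|\le1$. Its mean under $P^\pm$ is $\prod_j(1\pm\mathrm iv_j)$, where $v_j=\delta_j^2/(2\sqrt D)$ and $\sum_jv_j=\sqrt D/2\le1$.

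These two means are complex conjugates of modulus at least one. The first has argument $\varphi=\sum_j\arctan v_j\in[\pi\sqrt D/8,\,1]$. Finally, $\sin\varphi\ge2\varphi/\pi\ge\sqrt D/4$. ∎

### D.2 The game

Let $\ell=\lfloor L/\log2\rfloor$, so that $L/2\le\ell\le3L/2$. The players simultaneously choose $s_i\in\{\pm1\}^\ell$. The set $\Theta$ consists of all combinations of a type profile in $[K]^n$ and one $\{0,1\}$-valued payoff table for each player.

Let $\phi$ be a function from pure profiles to $[-1,1]$. To *give an agent the payoff $\phi$ against type $k$* means to give it the following belief:

- all its opponents have type $k$;
- the entries of its own table are independent, with means $(1+\phi)/2$;
- the other tables are zero.

We take $k=1$ unless stated otherwise, and agents that are not mentioned get $\phi=0$. We measure regret in terms of $\phi$, which doubles it.

Fix $T$ and a learning rule. Let $R$ be the supremum of the expected regret over agents and over environments that use these beliefs. It suffices to show $R\ge c\Psi$. An environment can give zero payoffs after any stopping time $\tau\le T$, so
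$$\mathbb E\,\mathrm{Reg}_a^\tau\le R.\tag{14}$$
Let $\mathcal F_t$ be generated by the beliefs, the strategies and the environment's coins through round $t$.

### D.3 Short horizons

We show that
$$3R\ge\min\{T,\ell\}.\tag{15}$$
In round $t\le\min\{T,\ell\}$, draw a fair sign $\xi_t$ and give agent $(2,1)$ the payoff $\xi_ts_2(t)$. Given $\mathcal F_{t-1}$ and $\xi_t$, the mean of its coordinate $s_2(t)$ has the form $\mu_t+\xi_t\delta_t$, where $\mu_t$ and $\delta_t$ are $\mathcal F_{t-1}$-measurable. Its expected regret is $\sum_t(1-\mathbb E\delta_t)$.

In the same round, give agent $(1,1)$ the payoff $s_1(t)(s_2(t)-\mu_t)/2$. Its strategy is conditionally independent of its opponent's, so it earns zero in expectation. Its best fixed strategy earns at least $\sum_t\mathbb E|\delta_t|/2$ in expectation. Adding the first regret to twice the second proves (15).

This proves the theorem for $T<36L$, because $\Psi\le CT$.

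### D.4 The environment for long horizons

Let $T\ge36L$, and set
$$\kappa=\min\bigl\{K,\lceil\sqrt{T/(nL)}\rceil\bigr\},\qquad B=\Bigl\lfloor\frac T{2\kappa\ell}\Bigr\rfloor,\qquad\rho=\frac{3R}\ell,\qquad\sigma=48\rho .$$
By (15), $\rho\ge1$. Since $\kappa\le\sqrt{T/L}$, we have $T/(2\kappa\ell)\ge2$, and so $B\ge T/(6\kappa L)$. Inspecting the last three ranges in the definition of $\Psi$ gives
$$\Psi\le CL\sqrt{n\kappa\log\bigl(1+T/(nL\kappa^2)\bigr)}.\tag{16}$$

Call $(1,1)$ the *observer*. Call the $N=(n-1)\kappa$ agents $(j,k)$ with $j\ge2$ and $k\le\kappa$ the *responders*. The environment runs phases $k=1,\dots,\kappa$. Phase $k$ ends when every responder $(j,k)$ has been activated $\ell B$ times. The successive activations of a responder use its coordinates $1,\dots,\ell$ cyclically. Each coordinate of the observer carries a *load*, initially zero.

A round $t$ of phase $k$ proceeds as follows.

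1. For each unfinished responder $(j,k)$, let $r_j$ be its next coordinate. Let $\mu_j\pm\delta_j$ be the conditional mean of $s_j(r_j)$ that the rule would produce if this responder were given the payoff $\pm s_j(r_j)$. These numbers depend only on $\mathcal F_{t-1}$, and $|\delta_j|\le1$.
2. Add unfinished responders of this phase to a set $J$ in a fixed order, until $D_t:=\sum_{j\in J}\delta_j^2\ge1$ or none remain. Then $D_t\le2$. Let $f_t$ and $\epsilon_t$ be given by Lemma D.2, with $f_t$ a function of $(s_j(r_j))_{j\in J}$.
3. Draw independent fair signs $\xi_t,\zeta_t$. *Activate* each responder in $J$ by giving it the payoff $\xi_ts_j(r_j)$. Give the observer the payoff $\zeta_ts_1(r)f_t$ against type $k$, where $r$ is its first coordinate of least load.
4. Let $X_t$ be the mean of $f_t$ under the mixed strategies that the responders choose. Add $X_t^2$ to the load of $r$.

The construction halts when all phases are complete or the total load reaches $\ell\sigma^2$. After that, all payoffs are zero and $X_t=D_t=0$. Let $Z=\sum_{t\le T}X_t^2$ be the final total load.

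### D.5 The observer's regret limits the responses

The responders draw their strategies independently and do not see $\zeta_t$. By Lemma D.2, $\mathbb E[X_t\mid\mathcal F_{t-1},\xi_t]=\xi_t\epsilon_t$. Thus
$$\mathbb E[X_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[X_t^2\mid\mathcal F_{t-1}]\ge D_t/64 .$$

The observer's payoff vector is $s_1\mapsto s_1(r)\zeta_tX_t$. Given $\mathcal F_{t-1}$, the pair consisting of $\zeta_t$ and the observer's strategy is independent of $X_t$. So the observer earns zero in expectation, and $\zeta_tX_t$ is conditionally symmetric.

The observer's best fixed strategy earns $\sum_r|M_r|$, where $M_r$ is the sum of $\zeta_tX_t$ over the rounds that use coordinate $r$. Before the construction halts, the least load is below $\sigma^2$. Every load is therefore at most $\sigma^2+1\le(2\sigma)^2$. Lemma D.1, applied to each coordinate, gives $R\ge\mathbb EZ/(12\sigma)$. Since $R\le\rho\ell$,
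$$\mathbb EZ\le576\rho^2\ell=\frac{\ell\sigma^2}4,\qquad\mathbb E\sum_tD_t\le C_1\rho^2\ell,\quad\text{where }C_1=64\cdot576.\tag{17}$$

### D.6 The responders must respond

Suppose for now that $B\ge4C_1\rho^2$. We claim that all phases are completed by round $T$ with probability at least $1/2$.

By (17) and Markov's inequality, the total load reaches $\ell\sigma^2$ with probability at most $1/4$. The only other way to fail is to run for all $T$ rounds without finishing. In each phase, at most $\ell B$ rounds activate every unfinished responder of that phase. There are thus at most $\kappa\ell B\le T/2$ such rounds, and every other round has $D_t\ge1$. This failure implies $\sum_tD_t\ge T/2\ge\ell B$, which by (17) has probability at most $C_1\rho^2/B\le1/4$. The claim follows.

Fix a responder. Let $\bar\delta_q$ be the expectation of its value $\delta_j$ at its $q$-th activation, where the value is zero if that activation does not occur. For $b\le B$, stop at its $\ell b$-th activation, or at $T$ if there is none. Activations are decided before $\xi_t$ is drawn, so its expected earnings up to this time are $\sum_{q\le\ell b}\bar\delta_q$.

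Its best fixed strategy earns $\sum_r|W_r|$, where $W_r$ is the sum of the signs assigned to its coordinate $r$. This sum has at most $b$ terms, and it has exactly $b$ terms with probability at least $1/2$. Lemma D.1 gives $\mathbb E|W_r|\ge\sqrt b/12$. By (14),
$$\sum_{q\le\ell b}\bar\delta_q\ge\frac{\ell\sqrt b}{12}-\rho\ell\ge\frac{\ell\sqrt b}{24}\qquad\text{for }b_0:=\lceil576\rho^2\rceil\le b\le B.$$

Hardy's inequality states that $\sum_{b\le B}\bigl(\frac1b\sum_{b'\le b}v_{b'}\bigr)^2\le4\sum_{b\le B}v_b^2$ for real $v_b$. Apply it to $v_b=\sum_{\ell(b-1)<q\le\ell b}\bar\delta_q$, and use Cauchy–Schwarz within each block:
$$\frac{\ell^2}{576}\log\frac B{b_0}\le\sum_{b=b_0}^B\frac{\ell^2}{576\,b}\le4\sum_bv_b^2\le4\ell\sum_q\bar\delta_q^{\,2}.$$

By Jensen's inequality, the total of $\sum_q\bar\delta_q^{\,2}$ over all $N$ responders is at most $\mathbb E\sum_tD_t$. Using (17) and $b_0\le577\rho^2$, we obtain
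$$N\log\frac B{577\rho^2}\le2304\,C_1\rho^2.\tag{18}$$

### D.7 Completing the proof

Put $x=\rho^2/N$ and $y=B/N$. If $B<4C_1\rho^2$, then $\log(1+y)\le y\le4C_1x$. Otherwise (18) gives $y\le577x\,e^{2304C_1x}$, and so $\log(1+y)\le(577+2304C_1)x$. In both cases
$$\rho^2\ge cN\log(1+B/N).$$
Now use $R=\rho\ell/3$, $\ell\ge L/2$, $n\kappa/2\le N\le n\kappa$ and $B\ge T/(6\kappa L)$. They give
$$R\ge cL\sqrt{n\kappa\log\bigl(1+T/(nL\kappa^2)\bigr)}.$$
By (16), $R\ge c\Psi$. ∎

**Remark D.3.** The beliefs in this proof can be posteriors along an observation history. Mix each belief equally with the uniform distribution on $\Theta_a$. The uniform part contributes a constant payoff vector, so the proof goes through with all regrets halved, and every belief now has full support.

Take a uniform prior $p^0$. In state $\theta$, let an observation $o\in\Delta(\Theta_a)$ have density $|\Theta_a|\,o(\theta)$ with respect to the uniform probability measure on the simplex. The observations $o^t\propto p^t/p^{t-1}$ then produce exactly the posteriors $p^t$. Theorem 3.5 therefore limits every guarantee that holds for all observation histories. Corollary 4.2 avoids this limit by averaging over them.

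## E Pseudo-code

Identify a reduced pure strategy $s$ with the set of pairs $(I,\alpha)$ of an information set and the action that $s$ takes there. Up to an additive constant,
$$U_a(p,x)(s)=\sum_{(I,\alpha)\in s}g(I,\alpha),\qquad g(I,\alpha)=\sum_\theta p(\theta)\sum_z\pi^x_{-i,\theta}(z)\,u_{i,\theta}(z).$$
Here $z$ ranges over the terminal histories in which the last move of player $i$ is $(I,\alpha)$, and $\pi^x_{-i,\theta}$ is the reach probability due to chance and the opponents. The constant is the same sum over the histories in which $i$ never moves. A belief-weighted CFR traversal computes these numbers. We store $g^t$, $m^t$ and $G^t$ in this form.

Let $\mathcal C(I,\alpha)$ be the player's information sets that immediately follow $(I,\alpha)$. For a score $F$ of the above form, the standard recursion (see [16]) is
$$W(I,\alpha)=F(I,\alpha)+\sum_{I'\in\mathcal C(I,\alpha)}W(I'),\qquad W(I)=\log\sum_\alpha e^{W(I,\alpha)},\qquad\sigma(I,\alpha)=e^{W(I,\alpha)-W(I)}.\tag{19}$$
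The product of $\sigma(I,\alpha)$ over $(I,\alpha)\in s$ telescopes to $\mathrm{sm}(F)(s)$. So $\sigma$ is the behavior strategy of $\mathrm{sm}(F)$.

Under this distribution, the choices below distinct members of $\mathcal C(I,\alpha)$ are independent. Means and variances of $g$ therefore satisfy
$$\mu(I,\alpha)=g(I,\alpha)+\sum_{I'\in\mathcal C(I,\alpha)}\mu(I'),\qquad\mu(I)=\sum_\alpha\sigma(I,\alpha)\mu(I,\alpha),$$
$$v(I)=\sum_\alpha\sigma(I,\alpha)\Bigl[(\mu(I,\alpha)-\mu(I))^2+\sum_{I'\in\mathcal C(I,\alpha)}v(I')\Bigr].$$
The variance of $g$ is the sum of $v(I)$ over the player's initial information sets. Sup norms are computed by replacing log-sum-exp in (19) with a maximum and with a minimum.

**Algorithm 1: Two-Rate Bayesian Hedge, for one agent.** Set $G^0=m^1=0$ and $\lambda_1=\beta_1=1/(32\sqrt\nu)$. For $t=1,2,\dots$:

1. Receive the belief $p^t$.
2. If $t\ge2$, compute $m^t=U(p^t,x^{t-1})$, then $d_t$, then $\beta_t$ by (2).
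3. Play the behavior strategy (19) for the score $\lambda_tG^{t-1}+8(\lambda_t+\beta_t)m^t$.
4. Compute $g^t=U(p^t,x^t)$, then $e_t$ and $z_t$, then $\lambda_{t+1}$ by (2).
5. Set $G^t=G^{t-1}+g^t$.

Each round uses two belief-weighted traversals and $O\bigl(\sum_I|A(I)|\bigr)$ further arithmetic operations, exponentials and logarithms.
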